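# Sharp-Interface Limit of the Optimality System in Multi-Phase Spectral Optimization of Elastic Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garcke, Hüttl, Kahle and Knopf [*Appl. Math. Optim.* 89 (2024)] used formally matched asymptotics to find the sharp-interface limit of a phase-field problem for the eigenvalues of a multi-material elastic structure whose void becomes infinitely soft and light. We prove this limit for eigenvalue maximization, for a class of models containing the one they recommend. The cost functionals Γ-converge on all partitions of finite perimeter, so minimizers converge. Under a uniform spectral gap, the eigenfunctions converge in energy, and the Lagrange multipliers and first-order conditions converge as well. The materials may be anisotropic and need not be ordered by stiffness, multiple eigenvalues are allowed, and no regularity of eigenfunctions or interfaces is assumed. Wherever the interfaces are smooth, the limit is the formally predicted system.

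## 1. Introduction

Raising the lowest natural frequencies of an elastic body is a standard way of protecting it from resonance. In the phase-field approach to such design problems, which goes back to [6], interfaces are replaced by layers of thickness $\varepsilon$ and their area by a Ginzburg–Landau energy. A model of this type for the eigenvalues of a structure made of several materials and void was introduced in [13]. The stiffness and the density of its void are powers of $\varepsilon$.

Garcke, Hüttl, Kahle and Knopf [11] studied the limit $\varepsilon\to0$ in the optimality system of this model. They found an eigenvalue problem with transmission and traction-free conditions, coupled to a curvature equation on the interfaces. Their derivation is formal. It assumes power series expansions of all unknowns, smooth interfaces, simple eigenvalues and eigenfunctions in $W^{1,4}$.

The closest rigorous results known to us do not treat a degenerating void together with a diffuse interface. Blank, Garcke, Hecht and Rupprecht [5] proved Γ-convergence and convergence of first variations for static problems with two materials of fixed positive stiffness; see also [2]. The Γ-limit in [12] concerns the Dirichlet Laplacian. Bucur, Martinet and Oudet [7] studied scalar Neumann eigenvalues of degenerate densities, without an interfacial energy. We take from them the min-max definition of the limit eigenvalues and its upper semicontinuity.

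Our goal is to turn the result of [11] into a theorem. We prove convergence of minimizers (Theorem 2.2), an optimality system for the limit problem (Theorem 2.3), and convergence of the full optimality system (Theorem 2.4). The quadratic model selected in [11], with void stiffness of order $\varepsilon$ and void density of order $\varepsilon^2$, is covered in two and three dimensions. Void stiffnesses $o(\varepsilon)$ are not covered. The spectral gap in Theorem 2.4 is a hypothesis, which takes the place of simplicity in [11].

The main difficulty is that a body of finite perimeter need not satisfy Korn's inequality and may have essential spectrum. A tiny loss of stiffness or gain of mass can then create a spurious low mode. We compensate lost stiffness by a small volume fraction of material, and we tie all added mass to a hierarchy of thin walls of small total area. Inner variations are written so that they involve the strain but not the full gradient.

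Several tools are borrowed. Recovery by mollification follows Poliakovsky [16]. Modification on level sets of a maximal function goes back to Acerbi and Fusco [1], and we combine it with De Giorgi's averaging over layers. Representing displacements through their strain is due to Reshetnyak [17], and the covariant transformation of displacements is classical [8]. For weights at multiple eigenvalues see [9].

Section 2 sets up the problem and states the results. Section 3 derives the optimality conditions. Sections 4–6 prove Γ-convergence, and Section 7 passes to the limit in the optimality system. Section 8 compares the outcome with [11].

## 2. Formulation of the problem

### 2.1. General assumptions

Let $G\subset\mathbb R^N$, $N\ge2$, be the simplex with vertices $\mathbf e_1,\dots,\mathbf e_N$, and let $T\Sigma=\{\xi:\sum_i\xi^i=0\}$. The $N$-th phase is the void. Fix $\gamma>0$, indices $n_1<\dots<n_l$, and $m\in G$ with positive components.

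**(A1)** $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded connected Lipschitz domain. The Borel set $\emptyset\ne\Gamma_D\subset\partial\Omega$ satisfies $\mathcal H^{d-1}(\Gamma_D\cap B_r(x))\ge cr^{d-1}$ for $x\in\Gamma_D$ and $r\le1$. We put $V=\{u\in H^1(\Omega;\mathbb R^d):u=0\text{ on }\Gamma_D\}$.

**(A2)** $\psi_0\in C^1(\mathbb R^N)$ vanishes at the vertices of $G$ and is positive on the rest of $G$.

**(A3)** $\Psi:[0,\infty)^l\to\mathbb R\cup\{+\infty\}$ is continuous and non-increasing in each variable. It is finite and $C^1$ on $(0,\infty)^l$.

**(A4)** $\mathbb C^1,\dots,\mathbb C^N$ are symmetric positive definite elasticity tensors, and $\rho^1,\dots,\rho^N>0$. The functions $\alpha_M,\alpha_V,\beta_M,\beta_V\in C^1([0,1])$ vanish at $0$, equal $1$ at $1$, and are positive on $(0,1]$.

**(A5)** The exponents of the void satisfy $0<k\le1$ and $k'>k$. If $d\ge3$, then $\alpha_M(s)\ge cs^{d_*}$, where $d_*=\frac{d-1}{d-2}$.

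The choice $k=1$, $k'=2$, $\alpha_M(s)=\beta_M(s)=s^2$ of [11] is admissible for $d=2,3$. Linear interpolation is admissible in every dimension.

### 2.2. Designs and interfacial energies

Let $\mathcal G=H^1(\Omega;G)$, and let $\mathcal G^m$ consist of its elements with mean value $m$. For $0<\varepsilon<1$ put
$$E^\varepsilon(\varphi)=\int_\Omega\frac\varepsilon2|\nabla\varphi|^2+\frac1\varepsilon\psi_0(\varphi).$$

Let $\mathcal G_0^m$ be the set of $\chi\in BV(\Omega;\{\mathbf e_1,\dots,\mathbf e_N\})$ with mean value $m$. We write $\Omega_i=\{\chi=\mathbf e_i\}$, $M=\{\chi\ne\mathbf e_N\}$ and $\Gamma_{ij}=\Omega\cap\partial^*\Omega_i\cap\partial^*\Omega_j$, with normal $\nu$ pointing into $\Omega_j$. Put
$$E^0(\chi)=\sum_{i<j}\sigma_{ij}\mathcal H^{d-1}(\Gamma_{ij}),\qquad\sigma_{ij}=\inf\int\sqrt{2\psi_0(q)}\,|q'|,$$
where $q$ runs through the Lipschitz paths in $G$ from $\mathbf e_i$ to $\mathbf e_j$.

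### 2.3. The state equations

For $\xi\in G$ and $0\le\varepsilon<1$ define
$$\mathbb C_\varepsilon(\xi)=\sum_{i<N}\alpha_M(\xi^i)\mathbb C^i+\varepsilon^k\alpha_V(\xi^N)\mathbb C^N,\qquad\rho_\varepsilon(\xi)=\sum_{i<N}\beta_M(\xi^i)\rho^i+\varepsilon^{k'}\beta_V(\xi^N)\rho^N.$$
With the strain $\mathcal Eu=\frac12(\nabla u+\nabla u^T)$, set
$$a^\varepsilon_\varphi(u)=\int_\Omega\mathbb C_\varepsilon(\varphi)\mathcal Eu:\mathcal Eu,\qquad b^\varepsilon_\varphi(u)=\int_\Omega\rho_\varepsilon(\varphi)|u|^2,\qquad\lambda_n^\varepsilon(\varphi)=\inf_S\max_{u\in S\setminus\{0\}}\frac{a^\varepsilon_\varphi(u)}{b^\varepsilon_\varphi(u)}.$$
Here $S$ runs through the $n$-dimensional subspaces of $V$ on which $b_\varphi^\varepsilon$ is definite. For $\varepsilon>0$ these are the eigenvalues considered in [11].

All eigenvalues of the tensor $\mathbb C_\varepsilon(\xi)$ are uniformly comparable to $\bar\alpha_\varepsilon(\xi)=\sum_{i<N}\alpha_M(\xi^i)+\varepsilon^k\alpha_V(\xi^N)\ge c\varepsilon^k$. Korn's inequality on $\Omega$ and (A4) give
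$$\varepsilon\|u\|_{H^1}^2\le\varepsilon^k\|u\|^2_{H^1}\le Ca_\varphi^\varepsilon(u),\qquad\rho_\varepsilon(\xi)\le C(1-\xi^N+\varepsilon^{k'}).\tag{2.1}$$

**Lemma 2.1.** *For $\chi\in\mathcal G_0^m$, the form $a^0_\chi$ is closable in $L^2(M;\mathbb R^d)$.*

*Proof.* Let $u_j\in V$ satisfy $u_j\to0$ and $\mathcal Eu_j\to F$ in $L^2(M)$. Fix a direction $\xi$. Almost every line parallel to $\xi$ meets $M$, up to a null set, in finitely many intervals. Along a subsequence, $u_j\cdot\xi\to0$ and $\partial_\xi(u_j\cdot\xi)\to F\xi\cdot\xi$ in $L^2$ of these intervals, for almost every line. Hence $F\xi\cdot\xi=0$, and so $F=0$. ∎

Let $\mathcal V(\chi)$ be the domain of the closure. A normalized eigenpair of $\chi$ is a pair $(\lambda,w)\in\mathbb R\times\mathcal V(\chi)$ with $b_\chi^0(w)=1$ and
$$\sum_{i<N}\int_{\Omega_i}\mathbb C^i\mathcal Ew:\mathcal Eu=\lambda\sum_{i<N}\int_{\Omega_i}\rho^iw\cdot u\qquad\text{for all }u\in V.\tag{$SE^0$}$$
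If $\lambda_n^0(\chi)<\sup_j\lambda_j^0(\chi)$, the min-max principle shows that $\lambda_1^0(\chi),\dots,\lambda_n^0(\chi)$ are isolated eigenvalues of finite multiplicity.

### 2.4. The optimization problems and their optimality systems

For $\varepsilon\ge0$ we minimize
$$J^\varepsilon(\varphi)=\Psi\big(\lambda^\varepsilon_{n_1}(\varphi),\dots,\lambda^\varepsilon_{n_l}(\varphi)\big)+\gamma E^\varepsilon(\varphi)$$
over $\mathcal G^m$ if $\varepsilon>0$, and over $\mathcal G_0^m$ if $\varepsilon=0$. Elsewhere in $L^1$ we set $J^\varepsilon=+\infty$. Local minimality refers to the $L^1$ distance. For $\varepsilon>0$, minimizers exist by the direct method, as in [13].

A *weighted eigensystem* of $\varphi$ is a finite family of $b^\varepsilon_\varphi$-orthonormal eigenfunctions $w_j$, with eigenvalues $\Lambda_j\in\{\lambda^\varepsilon_{n_1}(\varphi),\dots,\lambda^\varepsilon_{n_l}(\varphi)\}$ and weights $c_j\ge0$, such that
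$$\sum_jc_j\delta_{\Lambda_j}=-\sum_{r=1}^l\partial_r\Psi\;\delta_{\lambda^\varepsilon_{n_r}(\varphi)}\tag{2.2}$$
as measures on $\mathbb R$. The derivatives of $\Psi$ are taken at the selected eigenvalues. For simple eigenvalues, (2.2) says $c_r=-\partial_r\Psi$.

Let $X\in C_c^\infty(\Omega;\mathbb R^d)$, with $(\nabla X)_{ia}=\partial_aX^i$. For an eigenpair $(\lambda,w)$ write $\mathsf T=\mathbb C_\varepsilon(\varphi)\mathcal Ew$ and $\rho=\rho_\varepsilon(\varphi)$, and define
$$\mathcal S^\varepsilon(\lambda,w;X)=\int_\Omega(\mathsf T:\mathcal Ew-\lambda\rho|w|^2)\operatorname{div}X-4\,\mathsf T:(\mathcal Ew\,\nabla X)-2\,\mathsf T:\sum_iw^i\nabla^2X^i+2\lambda\rho\,w\cdot\nabla Xw.$$
The inner variations of the interfacial energies are
$$\delta E^\varepsilon(\varphi;X)=\int_\Omega\Big(\frac\varepsilon2|\nabla\varphi|^2+\frac{\psi_0(\varphi)}\varepsilon\Big)\operatorname{div}X-\varepsilon\nabla\varphi^T\nabla\varphi:\nabla X,$$
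$$\delta E^0(\chi;X)=\sum_{i<j}\sigma_{ij}\int_{\Gamma_{ij}}(\operatorname{div}X-\nu\cdot\nabla X\nu)\,d\mathcal H^{d-1}.$$
The *gradient equality* with multiplier $\vartheta\in T\Sigma$ is
$$\gamma\,\delta E^\varepsilon(\varphi;X)-\sum_jc_j\mathcal S^\varepsilon(\Lambda_j,w_j;X)=\vartheta\cdot\int_\Omega\varphi\operatorname{div}X\qquad\text{for all }X.\tag{$GE^\varepsilon$}$$
For $\varepsilon>0$, the *gradient inequality* requires, for all $\zeta\in\mathcal G-\varphi$,
$$\gamma(E^\varepsilon)'(\varphi)\zeta-\sum_jc_j\int_\Omega\Big([\mathbb C_\varepsilon'(\varphi)\zeta]\mathcal Ew_j:\mathcal Ew_j-\Lambda_j[\rho_\varepsilon'(\varphi)\zeta]|w_j|^2\Big)\ge\vartheta\cdot\int_\Omega\zeta.\tag{$GI^\varepsilon$}$$

### 2.5. The main results

Assumptions (A1)–(A5) are in force throughout, and limits $\varepsilon\to0$ are taken along sequences.

**Theorem 2.2.** *The functionals $J^\varepsilon$ Γ-converge to $J^0$ in $L^1(\Omega;\mathbb R^N)$, and sequences with $\sup J^\varepsilon(\varphi_\varepsilon)<\infty$ are relatively compact. Every $\chi\in\mathcal G_0^m$ is the $L^1$ limit of phase-fields $\varphi_\varepsilon\in\mathcal G^m$ with*
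$$E^\varepsilon(\varphi_\varepsilon)\to E^0(\chi),\qquad\lambda_n^\varepsilon(\varphi_\varepsilon)\to\lambda_n^0(\chi)\quad\text{for every }n.\tag{2.3}$$
*Moreover, $\min J^\varepsilon\to\min J^0$, and minimizers of $J^\varepsilon$ converge along subsequences to minimizers of $J^0$.*

**Theorem 2.3.** *Let $\chi\in\mathcal G^m_0$ be a local minimizer of $J^0$ with $\lambda^0_{n_1}(\chi)>0$ and $\lambda^0_{n_l}(\chi)<\sup_n\lambda_n^0(\chi)$. Then $(GE^0)$ holds for some weighted eigensystem and some multiplier.*

Given $\varphi_\varepsilon\to\chi$, we say that $w_\varepsilon\in V$ converges to $w\in\mathcal V(\chi)$ *in energy* if
$$\rho_\varepsilon(\varphi_\varepsilon)^{1/2}w_\varepsilon\to\rho_0(\chi)^{1/2}w,\qquad\mathbb C_\varepsilon(\varphi_\varepsilon)^{1/2}\mathcal Ew_\varepsilon\to\mathbb C_0(\chi)^{1/2}\mathcal Ew\qquad\text{in }L^2(\Omega).$$
Both limits are zero in the void.

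**Theorem 2.4.** *Assume $\alpha_M\le C\beta_M$. Let $\varphi_\varepsilon$ be local minimizers of $J^\varepsilon$ with $\varphi_\varepsilon\to\chi\in\mathcal G_0^m$ in $L^1$ and $J^\varepsilon(\varphi_\varepsilon)\to J^0(\chi)$, for instance a convergent sequence of global minimizers. Suppose that $\lambda_{n_1}^0(\chi)>0$, that all $\partial_r\Psi$ are negative at the selected eigenvalues of $\chi$, and that*
$$\liminf_{\varepsilon\to0}\big(\lambda^\varepsilon_{n_r+1}-\lambda^\varepsilon_{n_r}\big)(\varphi_\varepsilon)>0\qquad\text{whenever }n_r+1\notin\{n_1,\dots,n_l\}.\tag{2.4}$$
*Then the following statements hold.*

*(a) $E^\varepsilon(\varphi_\varepsilon)\to E^0(\chi)$ and $\lambda^\varepsilon_{n_r}(\varphi_\varepsilon)\to\lambda^0_{n_r}(\chi)$ for every $r$. Each $\lambda^0_{n_r}(\chi)$ is an isolated eigenvalue of finite multiplicity.*

*(b) Any normalized eigenfunctions for $\lambda^\varepsilon_{n_r}(\varphi_\varepsilon)$ converge in energy, along a subsequence, to a normalized solution of $(SE^0)$ with eigenvalue $\lambda^0_{n_r}(\chi)$.*

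*(c) For small $\varepsilon$ there are weighted eigensystems and multipliers $\vartheta_\varepsilon$ satisfying $(GI^\varepsilon)$ and $(GE^\varepsilon)$. Along a subsequence they converge to a weighted eigensystem of $\chi$ and a multiplier satisfying $(GE^0)$.*

For a cost $\Psi(\lambda_1,\dots,\lambda_l)$, condition (2.4) asks only for a gap above $\lambda_l$. The first $l$ eigenvalues may coincide.

**Remark 2.5.** Monotonicity cannot simply be dropped from (A3). Insert into a design $\chi$ a number $n_l$ of tiny material balls, each surrounded by a shell of void, and restore the volumes by a small deformation (Lemma 3.1). All selected eigenvalues become zero, and the interfacial energy changes arbitrarily little. If $\Psi(0)$ is smaller than the spectral cost of $\chi$, then $J^0$ is not lower semicontinuous, so it is not a Γ-limit.

## 3. Analysis of the optimality conditions

### 3.1. Deformations

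Let $X\in C_c^\infty(\Omega;\mathbb R^d)$ be small in $C^2$, and put $\Phi=\mathrm{id}+X$. To $u\in V$ we associate $v\in V$ by $u=\nabla\Phi^T(v\circ\Phi)$. Differentiating and symmetrizing gives
$$(\mathcal Ev)\circ\Phi=\nabla\Phi^{-T}\Big(\mathcal Eu-\sum_i(\nabla\Phi^{-T}u)^i\,\nabla^2X^i\Big)\nabla\Phi^{-1}.\tag{3.1}$$
After a change of variables, $a^\varepsilon_{\varphi\circ\Phi^{-1}}(v)$ and $b^\varepsilon_{\varphi\circ\Phi^{-1}}(v)$ are therefore quadratic integrals in $(u,\mathcal Eu)$, with coefficients depending smoothly on $(\nabla X,\nabla^2X)$. For $\varepsilon=0$, the map $u\mapsto v$ extends to an isomorphism $\mathcal V(\chi)\to\mathcal V(\chi\circ\Phi^{-1})$.

The part of the transformed form $a-\lambda b$ that is linear in $X$ is $\mathcal S^\varepsilon(\lambda,u;X)$. The linear part of $E^\varepsilon(\varphi\circ\Phi^{-1})$ is $\delta E^\varepsilon(\varphi;X)$.

**Lemma 3.1.** *For $\chi\in\mathcal G_0^m$ there are $X_1,\dots,X_{N-1}\in C_c^\infty(\Omega;\mathbb R^d)$ such that*
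$$\int_\Omega\varphi\operatorname{div}X_a,\quad a=1,\dots,N-1,\quad\text{form a basis of }T\Sigma\tag{3.2}$$
*for every $G$-valued $\varphi$ sufficiently close to $\chi$ in $L^1$.*

*Proof.* By continuity it suffices to treat $\varphi=\chi$. If $c\in T\Sigma$ is orthogonal to $\int\chi\operatorname{div}X$ for all $X$, then $c\cdot\chi$ is constant. Every phase has positive volume, so all components of $c$ are equal, and $c=0$. ∎

### 3.2. Weights and Lagrange multipliers

**Proposition 3.2.** *Let $\varepsilon\ge0$, and let $\varphi$ be an admissible local minimizer of $J^\varepsilon$ satisfying (3.2) for some fields $X_a$. Assume $\lambda^\varepsilon_{n_1}(\varphi)>0$ and $\lambda^\varepsilon_{n_l}(\varphi)<\sup_n\lambda_n^\varepsilon(\varphi)$. Then some weighted eigensystem and multiplier satisfy $(GE^\varepsilon)$, and also $(GI^\varepsilon)$ if $\varepsilon>0$.*

*Proof.* Consider directions $(\zeta,X)$, with $\zeta\in\mathcal G-\varphi$ if $\varepsilon>0$ and $\zeta=0$ otherwise. Put $\mathfrak m(\zeta,X)=\int(\zeta+\varphi\operatorname{div}X)\in T\Sigma$.

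Suppose first that $\mathfrak m(\zeta,X)=0$. By (3.2) and the implicit function theorem, there are $s_a(t)=O(t^2)$ such that
$$\varphi_t=(\varphi+t\zeta)\circ\Big(\mathrm{id}+tX+\sum_as_a(t)X_a\Big)^{-1}$$
is admissible for small $t\ge0$. Pull its forms back by (3.1). On the fixed form domain, with norm $(a+b)^{1/2}$, they satisfy $a_t=a+ta'+o(t)$ and $b_t=b+tb'+o(t)$ in norm. Also $b_t/b\to1$ uniformly, so all min-max values converge as $t\to0$.

Fix a selected eigenvalue $\lambda$. For small $t$, the corresponding min-max value $\lambda_t$ lies strictly below a higher one. It therefore has a normalized eigenfunction $w_t$. We have $(a-\lambda b)(w_t,\cdot)\to0$ in the dual norm. Since $\lambda$ is isolated and has finite multiplicity, a subsequence of $w_t$ converges strongly to a normalized eigenfunction $w$. Testing the equation for $w_t$ with $w$ gives
$$(\lambda_t-\lambda)\,b_t(w_t,w)=(a_t-a)(w_t,w)-\lambda(b_t-b)(w_t,w).$$
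Hence $(\lambda_t-\lambda)/t\to(a'-\lambda b')(w)$ along this subsequence. By minimality, there are normalized eigenfunctions $w_r$ with
$$\gamma\frac{d}{dt}\Big|_{t=0}E^\varepsilon(\varphi_t)+\sum_r\partial_r\Psi\,(a'-\lambda^\varepsilon_{n_r}b')(w_r)\ge0.\tag{3.3}$$

Let $\mathcal A$ be the set of nonnegative symmetric operators on the sum of the selected eigenspaces which preserve each eigenspace and have there the trace prescribed by (2.2). This set is compact and convex. Diagonalizing $\mathsf A\in\mathcal A$ gives a weighted eigensystem. Let $L_{\mathsf A}(\zeta,X)$ be the sum of the corresponding left-hand sides of $(GE^\varepsilon)$ and $(GI^\varepsilon)$, omitting the latter if $\varepsilon=0$. It is affine in $\mathsf A$ and linear in $(\zeta,X)$.

By (3.3), every direction with $\mathfrak m=0$ satisfies $L_{\mathsf A}\ge0$ for some $\mathsf A$, namely $-\sum_r\partial_r\Psi\,w_r\otimes w_r$. These directions form a convex set. The minimax theorem gives one $\mathsf A$ that works for all of them.

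Define $\vartheta\in T\Sigma$ by $L_{\mathsf A}(0,X_a)=\vartheta\cdot\mathfrak m(0,X_a)$. Correcting an arbitrary direction by a combination of the $X_a$, we obtain $L_{\mathsf A}(\zeta,X)\ge\vartheta\cdot\mathfrak m(\zeta,X)$. The choices $(0,\pm X)$ and $(\zeta,0)$ give the assertions. ∎

Together with Lemma 3.1, the case $\varepsilon=0$ proves Theorem 2.3.

## 4. Compactness and semicontinuity

The next lemma adapts results of Baldo [4], Luckhaus and Modica [15], and Laux and Simon [14] to the obstacle potential.

**Lemma 4.1.** *If $\varphi_\varepsilon\in\mathcal G^m$ and $E^\varepsilon(\varphi_\varepsilon)$ is bounded, then along a subsequence $\varphi_\varepsilon\to\chi\in\mathcal G_0^m$ in $L^1$ and $E^0(\chi)\le\liminf E^\varepsilon(\varphi_\varepsilon)$. If moreover $E^\varepsilon(\varphi_\varepsilon)\to E^0(\chi)$, then $\delta E^\varepsilon(\varphi_\varepsilon;X)\to\delta E^0(\chi;X)$ for all $X$.*

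*Proof.* Let $d_i$ be the distance from $\mathbf e_i$ in the path metric defining $\sigma_{ij}$. For unit vectors $\xi$ and $t>0$,
$$2|\partial_\xi(d_i\circ\varphi_\varepsilon)|\le t\varepsilon|\partial_\xi\varphi_\varepsilon|^2+\frac{2\psi_0(\varphi_\varepsilon)}{t\varepsilon}.\tag{4.1}$$
Thus each $d_i\circ\varphi_\varepsilon$ is bounded in $BV$. Compactness follows, because $\psi_0(\varphi_\varepsilon)\to0$ in $L^1$ and $d_i(\mathbf e_j)>0$ for $j\ne i$.

Pass to weak-$*$ limits of the measures $\varepsilon\nabla\varphi_\varepsilon^T\nabla\varphi_\varepsilon$ and $2\psi_0(\varphi_\varepsilon)/\varepsilon$. Let $\mathsf B$ and $g$ be their densities with respect to $\sum_{i<j}\sigma_{ij}\mathcal H^{d-1}|_{\Gamma_{ij}}$. On $\Gamma_{ij}$ we have $D(d_i\circ\chi)=\sigma_{ij}\nu\mathcal H^{d-1}$. Therefore (4.1) yields, almost everywhere,
$$2|\nu\cdot\xi|\le t\,\xi\cdot\mathsf B\xi+g/t\qquad\text{for all }\xi,t.$$
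Hence $g\,\nu\cdot\mathsf B\nu\ge1$ and $\frac12(\operatorname{tr}\mathsf B+g)\ge1$, which is the lower bound. If the energies converge, the singular parts vanish and equality holds. Then $g=1$ and $\mathsf B=\nu\otimes\nu$, which gives the last claim. ∎

**Lemma 4.2.** *For each $n$, the numbers $\lambda_n^\varepsilon(\varphi)$ are bounded uniformly in $\varepsilon$ and $\varphi\in\mathcal G^m$. If $\varphi_\varepsilon\in\mathcal G$ converge in $L^1$ to $\chi\in\mathcal G^m_0$, then $\limsup\lambda_n^\varepsilon(\varphi_\varepsilon)\le\lambda_n^0(\chi)$.*

*Proof.* On $\mathcal G^m$ we have $\int\rho_\varepsilon(\varphi)\ge c>0$. So every sequence of densities has a subsequence with a nonzero weak-$*$ limit $g$. Test with a fixed $n$-dimensional subspace on which $\int g|u|^2$ is definite. Since $\mathbb C_\varepsilon$ is bounded, this proves the first claim. For the second, both forms converge on each fixed finite-dimensional subspace, by dominated convergence. ∎

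## 5. Estimates for displacements

We write $\mathcal N_r(S)$ for the open $r$-neighbourhood of $S$, and $\langle f\rangle_B$ for the mean of $f$ over $\Omega\cap B$. Fix $1<p<2<q<\infty$ with $\frac1q\ge\frac1p-\frac1d$. Rigid motions are infinitesimal ones.

### 5.1. A local Korn inequality

**Lemma 5.1.** *There is $A\ge1$ with the following property. For each ball $B$ of sufficiently small radius $r$ centred in $\overline\Omega$, there is a linear map $R_B$ from $V$ to the rigid motions such that $R_B=0$ if $\overline B$ meets $\Gamma_D$, and*
$$\langle|u-R_Bu|^q\rangle_B^{1/q}\le Cr\langle|\mathcal Eu|^p\rangle_{AB}^{1/p}.\tag{5.1}$$

*Proof.* Between $\Omega\cap2B$ and $\Omega\cap AB$ lies a ball or a part of a cylinder below a Lipschitz graph. After rescaling, these domains are uniformly Lipschitz. On them Korn's inequality $\|u-Ru\|_{W^{1,p}}\le C\|\mathcal Eu\|_{L^p}$ holds with a linear projection $R$ onto the rigid motions and a uniform constant [10]. Sobolev's inequality gives (5.1) for $R$.

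If $\overline B$ meets $\Gamma_D$, then (A1) and the trace inequality bound the mean of $|Ru|$ over $\Gamma_D\cap2B$ by the right-hand side of (5.1). The largest singular value of a nonzero skew matrix is at least double. So for $t<\frac12$, the part of $2B$ where $|Ru|<t\sup_{2B}|Ru|$ lies within distance $Ctr$ of a $(d-2)$-plane. It meets $\partial\Omega$ in area at most $Ctr^{d-1}$. Taking $t$ small, we see that this mean controls $\sup_{2B}|Ru|$. Thus $R$ may be replaced by $0$. ∎

If $B\subset B'$ are two such balls with comparable radii, equivalence of norms on affine maps gives
$$\sup_{B'}|R_Bu-R_{B'}u|\le Cr\langle|\mathcal Eu|^p\rangle_{AB'}^{1/p}.\tag{5.2}$$

### 5.2. Sparse material

Let $M\subset\mathbb R^d$ have finite perimeter. A *node* is a point $z\in\varepsilon\mathbb Z^d$ whose cube $Q_z=z+(-\varepsilon,\varepsilon)^d$ meets $\overline\Omega$. Let $B_z$ be a ball of radius $2\sqrt d\,\varepsilon$ centred in $Q_z\cap\overline\Omega$. Fix $A_1=A_1(\Omega)$ so large that $B_z^*=B_{A_1\varepsilon}(z)$ contains $3AB_z$.

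For a small threshold $h_*>0$ put
$$h_z=\varepsilon^{1-d}P(M;Q_z)+\varepsilon^{-d}|M\cap Q_z|,\qquad t_z=\min\{1,h_z/h_*\}.$$
Call $z$ *light* if $h_z<h_*$, and *heavy* otherwise. If $d=2$, we read $t^{d_*}$ as $0$ for $t<1$ and as $1$ for $t=1$.

**Lemma 5.2.** *For small $\varepsilon$ and $h_*$ there are $\omega:\Omega\to[0,1]$ and a linear map $\Pi:V\to V$ such that $\omega=1$ outside $\bigcup_{\rm heavy}Q_z$, $\Pi u=u$ outside $\bigcup_{\rm light}Q_z$, and*
$$\int_{\Omega\cap M}|\mathcal E\Pi u-(1-\omega)\mathcal Eu|^2\le Ch_*^{1-2/q}\sum_zt_z^{d_*}\int_{\Omega\cap B_z^*}|\mathcal Eu|^2.$$
*The constant depends only on $\Omega$ and $\Gamma_D$.*

*Proof.* Let $z$ be light, rescale to $\varepsilon=1$, and slice $M\cap Q_z$ perpendicularly to a coordinate axis. Outside a set of heights of measure at most $\frac14$, the area and the relative perimeter of the slice add up to at most $4h_z$. By the relative isoperimetric inequality in dimension $d-1$, such a slice has area at most $Ch_z^{d_*}$. If $d=2$, it is empty.

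Take a product of one-dimensional cut-offs whose derivatives are supported on these good heights. Scaling back, we obtain $0\le g_z\le1$, equal to $1$ on $\frac12\overline{Q_z}$ and to $0$ outside $Q_z$, with
$$|\nabla g_z|\le C/\varepsilon,\qquad|M\cap\{\nabla g_z\ne0\}|\le Ch_z^{d_*}\varepsilon^d.\tag{5.3}$$
For heavy nodes take any such cut-off, without the last property. Define
$$\pi_z=\frac{g_z}{\sum_{z'}g_{z'}},\qquad\omega=\sum_{\rm light}\pi_z,\qquad\Pi u=u+\sum_{\rm light}\pi_z(R_{B_z}u-u).$$
Then $\Pi u\in V$. The error to be estimated is the symmetric part of $\sum_{\rm light}(R_{B_z}u-u)\otimes\nabla\pi_z$. On a lattice cell, only its vertices contribute.

If all vertices are light, then $\sum\nabla\pi_z=0$, and we may replace $u$ in this sum by $R_{B_{z'}}u$ for any vertex $z'$. By (5.2), the squared error is at most $C\langle|\mathcal Eu|^2\rangle_{B^*_{z'}}$ for every vertex $z'$. The error vanishes wherever all $\nabla g_z$ vanish. Now (5.3) gives the required bound.

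If the cell has both a light vertex and a heavy vertex $z'$, then $M$ occupies volume at most $h_*\varepsilon^d$ in it. Hölder's inequality and (5.1) bound its contribution by $Ch_*^{1-2/q}\int_{\Omega\cap B^*_{z'}}|\mathcal Eu|^2$, and $t_{z'}=1$. Cells without light vertices do not contribute. ∎

### 5.3. Removing strain from a set of defects

Let $\mathcal M$ be the uncentred maximal operator on $\mathbb R^d$.

**Lemma 5.3.** *Let $D\subset\Omega$ be measurable, $0<\tau<7^{-d}$, and $U_j=\{\mathcal M1_D>\tau^j\}$ for $j\geq1$. If $|U_{j+1}|$ is small enough, depending on $\Omega$, there is a linear map $\Pi':V\to V$ that changes neither $u$ nor $\mathcal Eu$ outside $U_{j+1}$, and*
$$\int_{\Omega\cap U_{j+1}}|\mathcal E\Pi'u|^2\le C\int_{\Omega\cap U_{j+1}\setminus U_j}|\mathcal Eu|^2+C\tau^{2/p-1}\int_{\Omega\cap U_{j+1}}|\mathcal Eu|^2.$$
*The constant depends only on $\Omega$ and $\Gamma_D$.*

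*Proof.* Take a Whitney cover of $O=\overline\Omega\cap U_{j+1}$ by balls $B_i$ with centres $x_i\in O$ and radii $r_i=\operatorname{dist}(x_i,\overline\Omega\setminus O)/(20A)$. The balls $\frac12B_i$ cover $O$, the balls $5AB_i$ have bounded overlap, and $B_i\subset5B_h$ whenever $B_i$ meets $B_h$. With a subordinate partition of unity satisfying $|\nabla\pi_i|\le C/r_i$, put
$$\Pi'u=u+\sum_i\pi_i(R_{B_i}u-u).$$
The series converges in $V$, by (5.1), bounded overlap and Korn's inequality on $\Omega$. On $O$ we have $\Pi'u=\sum\pi_iR_{B_i}u$. Thus (5.2) gives
$$|\mathcal E\Pi'u|^2\le C\langle|\mathcal Eu|^p\rangle_B^{2/p}\quad\text{on }\Omega\cap B_h,\qquad B:=5AB_h.\tag{5.4}$$

The ball $5B$ contains a point outside $U_{j+1}$. Suppose that a ball $B'$ meets $B$ and that $D$ has density greater than $\tau^j$ in $B'$. Then $B'$ is not larger than $B$. Otherwise $7B'\supset5B$, and $D$ would have density greater than $\tau^{j+1}$ in $7B'$. So $B'\subset3B$, and the weak type inequality yields
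$$|B\cap U_j|\le C\tau^{-j}|D\cap3B|\le C\tau|B|.$$
Split the mean in (5.4) into the parts inside and outside $U_j$, apply Hölder's inequality to each, and sum over $h$. ∎

### 5.4. Supporting mass by thin walls

A small mass held only by the soft void may vibrate slowly. The next lemma prevents this by walls whose volume does not exceed that mass. The estimate also controls the mass of the walls themselves.

**Lemma 5.4.** *For every $\delta>0$ there is $C_\delta$ with the following property. For each $\varepsilon\in(0,1)$ and each measurable $f:\Omega\to[0,1]$, there is a compact set $W$ with $|\mathcal N_\varepsilon(W)|\le\int_\Omega f$ such that, for all $u\in H^1(\Omega;\mathbb R^d)$,*
$$\int_\Omega(f+1_{\mathcal N_\varepsilon(W)})|u|^2\le\delta\Big(\int_{\Omega\cap W}|\mathcal Eu|^2+\varepsilon\int_\Omega|\nabla u|^2\Big)+C_\delta\int_\Omega f\int_\Omega|u|^2.$$

*Proof. Step 1: One scale.* By the cone property, $\Omega$ is a finite union of measurable sets $\Omega'$, each with an open convex truncated cone $\mathcal C\subset B_1$ with vertex $0$ such that $\Omega'+\mathcal C\subset\Omega$. Choose $\varrho\in C_c^\infty(\mathcal C)$ with integral $1$ and vanishing first moments. For $x\in\Omega'$ and $r\le1$ put
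$$v(y)=u(x+ry),\qquad u_r(x)=\int\varrho\,v\,dy.$$
Then $u_r\to u$ in $L^2(\Omega')$ as $r\to0$.

The kernel $2^d\varrho(2\,\cdot)-\varrho$ annihilates affine functions, so it is a sum of second derivatives of functions in $C_c^\infty(\mathcal C)$. Fix a finite set $\Xi$ of unit vectors such that the matrices $\xi\otimes\xi$ span the symmetric matrices. The identity $\partial_a\partial_bv^i=\partial_a(\mathcal Ev)_{bi}+\partial_b(\mathcal Ev)_{ai}-\partial_i(\mathcal Ev)_{ab}$ yields fixed $F_\xi\in C_c^\infty(\mathcal C;\mathbb R^d)$ with
$$(u_{r/2}-u_r)(x)=\sum_{\xi\in\Xi}\int F_\xi\,\partial_\xi(v\cdot\xi)\,dy.\tag{5.5}$$

For each $\xi$ choose a unit vector $\xi^\perp$ orthogonal to it. For $\varepsilon\le R\le r$ let
$$W_{R,\xi}=\{z:z\cdot\xi^\perp\in R\mathbb Z+[0,\varepsilon]\},\qquad W_R=\bigcup_\xi W_{R,\xi},\qquad\omega_\xi(y)=\frac R\varepsilon1_{W_{R,\xi}}(x+ry).$$
Insert $1=\omega_\xi+(1-\omega_\xi)$ in (5.5). To the first part apply the Cauchy–Schwarz inequality, using $\int_{\mathcal C}\omega_\xi\le C$ and $\partial_\xi(v\cdot\xi)=\mathcal Ev\,\xi\cdot\xi$.

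The function $1-\omega_\xi$ is constant in direction $\xi$, and it is the $\xi^\perp$-derivative of a function bounded by $R/r$. In the second part, subtract from $v$ its mean over $\mathcal C$ and integrate by parts, first in direction $\xi$ and then in direction $\xi^\perp$. Poincaré's inequality bounds the result by $C(R/r)\|\nabla v\|_{L^2(\mathcal C)}$. Altogether,
$$r^d|u_{r/2}-u_r|^2(x)\le C\frac{Rr^2}\varepsilon\int_{\Omega\cap B_r(x)\cap W_R}|\mathcal Eu|^2+CR^2\int_{\Omega\cap B_r(x)}|\nabla u|^2.\tag{5.6}$$

*Step 2: All scales.* Let $g:\Omega\to[0,2]$, and let $\ell\le\frac14$ be a dyadic number. For a dyadic cube $Q$ of side $r\le\ell$ put $g_Q=r^{-d}\int_{\Omega\cap Q}g$. Call $Q$ *loaded* if $g_Q\ge\varepsilon r^{-3/2}$.

For a loaded cube, let $R_Q$ be the largest number $2^n\varepsilon$, $n\ge0$, with $R_Qg_Qr^{1/2}\le\varepsilon$. It exists because $g_Qr^{1/2}\le1$, and $R_Q\le r$ because $Q$ is loaded. Define
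$$W(g)=\bigcup_{Q\text{ loaded}}\big(W_{R_Q}\cap\overline{3Q}\big).$$
This set increases with $g$. It takes only finitely many values, since loaded cubes have $r\ge(\varepsilon/2)^{2/3}$. For $\ell$ small,
$$|\mathcal N_\varepsilon(W(g))|\le C\sum_{Q\text{ loaded}}\frac{\varepsilon r^d}{R_Q}\le C\sum_Qr^{1/2}\int_{\Omega\cap Q}g\le C\ell^{1/2}\int_\Omega g\le\frac12\int_\Omega g.\tag{5.7}$$

Use (5.6) on loaded cubes, where $g_QR_Qr^2/\varepsilon\le r^{3/2}$ and $g_QR_Q^2\le\varepsilon r^{1/2}$. Use (5.5) directly on the other cubes, where $g_Qr^2\le\varepsilon r^{1/2}$. Summing over the cubes of side $r$ gives
$$\int_{\Omega'}g|u_{r/2}-u_r|^2\le Cr^{1/2}I,\qquad I:=\int_{\Omega\cap W(g)}|\mathcal Eu|^2+\varepsilon\int_\Omega|\nabla u|^2.$$
Sum the square roots over dyadic $r\le\ell$, and use $|u_\ell|^2\le C\ell^{-d}\int_\Omega|u|^2$. The set $W(g)$ does not depend on $\Omega'$, so
$$\int_\Omega g|u|^2\le C\ell^{1/2}I+C\ell^{-d}\int_\Omega g\int_\Omega|u|^2.\tag{5.8}$$

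*Step 3: The mass of the walls.* Choose $\ell$ so that also $C\ell^{1/2}\le\delta$. On $\Omega$, put $g_0=f$ and $g_{n+1}=f+1_{\mathcal N_\varepsilon(W(g_n))}$. This sequence increases and takes finitely many values, so it stabilizes at some $g\le2$. By (5.7), $\int g\le2\int f$. Now (5.7) and (5.8) prove the lemma with $W=W(g)$. ∎

## 6. Construction of recovery sequences

**Proposition 6.1.** *Let $\chi\in\mathcal G_0^m$ and $n\in\mathbb N$. For every small $\delta>0$ there are $\varphi_\varepsilon\in\mathcal G^m$ converging to $\chi$ in $L^1$ with*
$$\limsup E^\varepsilon(\varphi_\varepsilon)\le E^0(\chi)+C\delta,\qquad\liminf\lambda_j^\varepsilon(\varphi_\varepsilon)\ge\lambda_j^0(\chi)-C\sqrt\delta\quad(j\le n).$$
*Here $C$ is independent of $\delta$.*

The proof occupies Sections 6.1–6.4. It uses a second parameter $\eta>0$ and a compact set $K$ depending on $\eta$. Constants $C_\delta$ may depend on $\delta$, but not on $\eta$ or $K$. Constants $C_K$ may depend on everything except $\varepsilon$.

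First extend $\chi$ to a partition of $\mathbb R^d$ with finite perimeter, bounded material set $M$, and $|D\chi|(\partial\Omega)=0$. To do so, extend each $1_{\Omega_i}$, $i<N$, to a compactly supported $BV$ function whose derivative does not charge $\partial\Omega$ [3, Proposition 3.21]. Choose suitable superlevel sets by the coarea formula, and make them disjoint.

### 6.1. The basic phase-field

For $i<j$ choose a $C^1$ profile $q_{ij}:\mathbb R\to G$, equal to $\mathbf e_i$ near $-\infty$ and to $\mathbf e_j$ near $+\infty$, with
$$\int_{\mathbb R}\tfrac12|q_{ij}'|^2+\psi_0(q_{ij})<\sigma_{ij}+\delta.$$
It is obtained by traversing an almost optimal path with speed $\sqrt{2\psi_0+t}$, for small $t>0$, and smoothing. If $j<N$, a small convex combination with a profile along the edge $[\mathbf e_i,\mathbf e_j]$ also ensures $q_{ij}^N\le1-c_0$, for some $c_0=c_0(\delta)\in(0,1]$.

Let $\varrho$ be a radial mollifier that is positive exactly on $B_1$, and let $\Theta(t)=\int_{\{y_1<t\}}\varrho$ for $|t|\le1$. For large $L$, define near the edge $[\mathbf e_i,\mathbf e_j]$
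$$F(\xi)=q_{ij}\big(L(\Theta^{-1}(\xi^j)-\Theta^{-1}(7/8))\big).$$
Near each vertex, all these definitions equal that vertex. Interpolating with the constant $\mathbf e_1$ away from the edges gives $F\in C^1(G;G)$. For $L$ large,
$$F=\mathbf e_i\ \text{ near }[\mathbf e_i,\mathbf e_N]\cap\{\xi^N\le\tfrac56\},\qquad F^N\le1-c_0\ \text{ on }\{\xi^N\le\tfrac56\}.\tag{6.1}$$
Put
$$H=L\varepsilon,\qquad\theta=\chi*\varrho_H,\qquad\bar\varphi=F(\theta).$$
We fix $L\ge A_1$ so large that, in addition, $\theta^N$ oscillates by at most $\frac1{12}$ on every $B_z^*$. For a flat interface with $\chi$ passing from $\mathbf e_i$ to $\mathbf e_j$, the function $\bar\varphi$ is a translate of $q_{ij}(x\cdot\nu/\varepsilon)$.

Choose $c_1>0$ such that $F$ is constant within distance $c_1$ of each vertex, and let $Y=\{|\theta-\chi|\ge c_1\}$. Outside $Y$ we have $\bar\varphi=\chi$. The Ginzburg–Landau density $e_\varepsilon$ of $\bar\varphi$ is at most $C_\delta\varepsilon^{-1}1_Y$. For measurable $S$,
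$$\int_S|\theta-\chi|\le H\,|D\chi|(\mathcal N_H(S)).\tag{6.2}$$

At almost every $y\in\Gamma_{ij}$, the blow-ups of $\chi$ converge in $L^1(B_1)$ to a flat two-phase partition, and the density ratios of $|D\chi|$ converge to the flat value. By Egorov's theorem and rectifiability, choose disjoint compact sets $K_{ij}\subset\Gamma_{ij}$ on which both convergences are uniform. We require that $K=\bigcup K_{ij}$ lies in finitely many Lipschitz graphs, and that $|D\chi|(\widetilde\Omega\setminus K)\le\eta$ for some open $\widetilde\Omega\supset\overline\Omega$. Convergence of the density ratios implies weak-$*$ convergence of the rescaled total variations, also when the centres vary in $K_{ij}$ with convergent normals.

A *collar* of a set $K'\subset K$ is a set $\mathcal N_{R\varepsilon}(K')$ with $R$ independent of $\varepsilon$. It meets every ball of radius $r$ in volume at most $C_K\varepsilon r^{d-1}$. A family of functions $f_\varepsilon\ge0$ is *negligible* if
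$$\limsup_{\varepsilon\to0}\frac1\varepsilon\int f_\varepsilon\le C_\delta\eta.$$
We use the same word for sets. By (6.2), $\Omega\cap Y\setminus\mathcal N_H(K)$ is negligible.

To estimate the energy near $K$, let $\mu=|D\chi|/\sqrt2$ be the area measure of the interfaces. Fubini's theorem gives
$$\int_{\mathcal N_H(K)}e_\varepsilon=\int\Big(\int_{B_{2H}(y)\cap\mathcal N_H(K)}\frac{e_\varepsilon(x)}{\mu(B_{2H}(x))}\,dx\Big)d\mu(y).$$
For small $\varepsilon$ the denominator is at least $cH^{d-1}$, so the inner integral is at most $C_\delta$. For $y\in K_{ij}$, blow up at scale $\varepsilon$. Then $\theta$ converges in $C^1_{\rm loc}$. At height $x\cdot\nu=t$, the rescaled denominator tends to the area of $B_{2L}\cap\{x\cdot\nu=t\}$. Hence the upper limit of the inner integral is at most the one-dimensional energy of $q_{ij}$. It follows that
$$\limsup E^\varepsilon(\bar\varphi)\le E^0(\chi)+C\delta+C_\delta\eta.\tag{6.3}$$

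### 6.2. Reinforcement

We replace a fraction $s=\max\{s_0,s_1,s_2\}\in[0,1]$ of the void by the first material:
$$\varphi=\bar\varphi+s\,\bar\varphi^N(\mathbf e_1-\mathbf e_N).\tag{6.4}$$
Then $1-\varphi^N\ge\max\{s,1-\bar\varphi^N\}$, and $\varphi=\chi$ on $M\cap\{\bar\varphi=\chi\}$. The construction of $s$ uses parameters $h_*,\tau$ and $j_*\in\mathbb N$. They will be chosen in Section 6.4, independently of $\eta$ and $\varepsilon$.

*The function $s_0$ compensates sparse material.* Let $\mathcal Z$ be the set of nodes with $\theta^N(z)\ge\frac34$, and put
$$s_0=\max_{z\in\mathcal Z}\,t_z\big(1-\operatorname{dist}(\cdot,B_z^*)/\varepsilon\big)_+.$$
For the other nodes, $\theta^N\le\frac56$ on $B_z^*$. By (6.1),
$$1-\varphi^N\ge c_0t_z\quad\text{on }B_z^*,\text{ for every node }z.\tag{6.5}$$

We claim that
$$\limsup\ \varepsilon^{d-1}\sum_{z\in\mathcal Z}h_z\le C_\delta\eta.$$
For $z\in\mathcal Z$ we have $\theta^N\ge\frac23$ on $Q_z$, and so $1_M\le2|\theta-\chi|$ there. Thus (6.2) and the choice of $K$ handle the nodes outside $\mathcal N_{2H}(K)$. There are at most $C_K\varepsilon^{1-d}$ remaining nodes. In any blow-up at a nearby point of $K$, their cubes lie in the void, at a positive distance from the flat interface. So $h_z\to0$ uniformly for these nodes. This proves the claim and shows that $s_0+\varepsilon|\nabla s_0|$ is negligible.

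*The function $s_1$ surrounds defects by solid material.* Define
$$D=\Omega\cap M\cap\{\bar\varphi\ne\chi\}\cap\bigcup_{\rm heavy}Q_z,\qquad U_j=\{\mathcal M1_D>\tau^j\},\qquad U=U_{j_*+1}.$$
Let $K'=\bigcup_{i<j<N}K_{ij}$, $D'=D\cap\mathcal N_H(K')$ and $D''=D\setminus D'$.

The set $D''$ is negligible. Away from $\mathcal N_H(K)$ this follows from $D\subset Y$. For $y\in K_{iN}$ and small $\varepsilon$, (6.1) gives $\bar\varphi=\mathbf e_i$ on the material half of $B_{2H}(y)$. So $D\cap B_{2H}(y)$ lies in the set where $\chi$ differs from its flat blow-up. Its volume is $o(\varepsilon^d)$, uniformly in $y$, and $C_K\varepsilon^{1-d}$ such balls cover $\mathcal N_H(K_{iN})$.

With $\tau'=\frac12\tau^{j_*+1}$ we have $U\subset U'\cup U''$, where
$$U'=\{\mathcal M1_{D'}>\tau'\},\qquad U''=\{\mathcal M1_{D''}>\tau'\}.$$
The set $U''$ is negligible, by the weak type inequality. A ball in which $D'$ has density above $\tau'$ has radius at most $C_K\varepsilon$, so $U'$ lies in a collar of $K'$. On that collar, $\theta^N\to0$ uniformly.

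Put $W_1=U''\setminus\mathcal N_\varepsilon(D)$ and $s_1=(1-\operatorname{dist}(\cdot,W_1)/\varepsilon)_+$. A ball that contains a point of $W_1$ and meets $D''$ has radius at least $\varepsilon/2$. Tripling it shows that $\mathcal N_\varepsilon(W_1)\subset\{\mathcal M1_{D''}>3^{-d}\tau'\}$, which is negligible. Using (6.1) on $U'$, (6.5) on $\mathcal N_\varepsilon(D)$, and $s_1=1$ on $W_1$, we obtain
$$1-\varphi^N\ge c_0\quad\text{on }\Omega\cap U.\tag{6.6}$$

*The function $s_2$ supports the remaining mass.* Let
$$Z=\Omega\cap\Big(Y\cup U\cup\bigcup_{\rm light}(M\cap Q_z)\Big).$$
For light nodes, Poincaré's inequality gives $|M\cap Q_z|\le C\varepsilon P(M;Q_z)$. Together with the bounds above, this shows that $Z\setminus\mathcal K$ is negligible for some collar $\mathcal K$ of $K$. Apply Lemma 5.4 to the negligible function $f=\max\{1_{Z\setminus\mathcal K},s_0,s_1\}$. Let $W$ be the resulting set, and put $s_2=(1-\operatorname{dist}(\cdot,W)/\varepsilon)_+$.

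Now $s+\varepsilon|\nabla s|$ is negligible. Since $|\nabla\bar\varphi|+|\nabla s|\le C_\delta/\varepsilon$ and $\psi_0$ is Lipschitz on $G$, the change (6.4) increases the energy density by at most $C_\delta(s+\varepsilon|\nabla s|)/\varepsilon$. Thus (6.3) also holds for $\varphi$, and $\|\varphi-\chi\|_{L^1(\Omega)}\le C_\delta\varepsilon$.

### 6.3. The mass outside the unchanged material

On $\Omega\cap M\setminus Z$ we have $\varphi=\chi$. On the rest of $\Omega$,
$$1-\varphi^N\le1_{\mathcal K}+f+1_{\mathcal N_\varepsilon(W)}.\tag{6.7}$$
Consider $u\in V$ with $b^\varepsilon_\varphi(u)=1$ and $a^\varepsilon_\varphi(u)\le\bar\lambda:=\lambda_n^0(\chi)+1$. We first show that $\int_{\mathcal K}|u|^2\to0$, uniformly in such $u$.

Fix a small $r>0$. Cover a neighbourhood of $K$ by balls $B\subset\Omega$ of radius $r$, centred in $K$ and with bounded overlap. The trace inequality on translates of the Lipschitz graphs gives
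$$\int_{\mathcal K\cap B}|u|^2\le C_K\varepsilon\Big(r\int_B|\nabla u|^2+\frac1r\int_B|u|^2\Big).$$
By uniform blow-up and $|Z|\to0$, the set $M\setminus Z$ fills at least a quarter of $B$ when $\varepsilon$ is small. Hence
$$\int_B|u|^2\le Cr^2\int_B|\nabla u|^2+C\int_B\rho_\varepsilon(\varphi)|u|^2.$$
Summing and using (2.1), we get $\int_{\mathcal K}|u|^2\le C_K(r+\varepsilon/r)$, with $C_K$ independent of $r$. This proves the assertion.

On $W$ we have $\varphi^N=0$, so $\bar\alpha_\varepsilon(\varphi)\ge c$ there, with $c$ independent of $\delta$. Lemma 5.4, (6.7) and (2.1) now yield
$$\int_{\Omega\cap M\setminus Z}\rho_0(\chi)|u|^2\ge1-C\delta-C_\delta\eta-o(1).\tag{6.8}$$
The density of the void contributes $O(\varepsilon^{k'-k})$ to the last term.

### 6.4. Comparison of eigenvalues

By Lemma 4.2, $\lambda_n^\varepsilon(\varphi)\le\bar\lambda$ for small $\varepsilon$. Let $w_1,\dots,w_n$ be the first orthonormal eigenfunctions of $\varphi$. By (6.6),
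$$\sum_{i\le n}\int_{\Omega\cap U}|\mathcal Ew_i|^2\le C(c_0)\,n\bar\lambda.$$
One of the disjoint layers $U_{j+1}\setminus U_j$, $1\le j\le j_*$, carries at most the fraction $1/j_*$ of this sum. Let $\Pi'$ be the map of Lemma 5.3 for this $j$. It is available because $|U|\to0$.

Let $u\in\operatorname{span}\{w_1,\dots,w_n\}$ with $b^\varepsilon_\varphi(u)=1$, and put $u'=\Pi'u$. Choose $j_*$ large and $\tau$ small, depending on $c_0,n,\bar\lambda,\delta$. Then
$$\int_{\Omega\cap U_{j+1}}|\mathcal Eu'|^2\le\delta,\qquad a^\varepsilon_\varphi(u')\le\bar\lambda+C\delta.$$

Next put $\tilde u=\Pi u'$, with $\Pi$ from Lemma 5.2. By (6.5) and (A5), $\bar\alpha_\varepsilon(\varphi)\ge c(c_0)t_z^{d_*}$ on $B_z^*$. These balls have bounded overlap. So for $h_*$ small, depending on $c_0,\bar\lambda,\delta$,
$$\int_{\Omega\cap M}|\mathcal E\tilde u-(1-\omega)\mathcal Eu'|^2\le\delta.$$
Almost all of $D$ lies in $U_{j+1}$. Hence $\varphi=\chi$ and $\mathcal Eu'=\mathcal Eu$ almost everywhere on $M\cap\{\omega<1\}\setminus U_{j+1}$. We conclude that
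$$a^0_\chi(\tilde u)\le a_\varphi^\varepsilon(u)+C\sqrt\delta.$$

Choose $\eta$ so small that all terms $C_\delta\eta$ are at most $\delta$. Since $\tilde u=u$ on $\Omega\cap M\setminus Z$, estimate (6.8) gives $b^0_\chi(\tilde u)\ge1-C\delta$ for small $\varepsilon$. The map $u\mapsto\tilde u$ is linear. The image of $\operatorname{span}\{w_1,\dots,w_i\}$ is therefore admissible in the definition of $\lambda_i^0(\chi)$, and
$$\lambda_i^0(\chi)\le\lambda_i^\varepsilon(\varphi)+C\sqrt\delta\qquad(i\le n).$$

It remains to restore the volumes. With the fields of Lemma 3.1, let $\Phi=\mathrm{id}+\sum t_aX_a$. The map $t\mapsto\int_\Omega\varphi\det\nabla\Phi-|\Omega|m$ has values in $T\Sigma$ and is uniformly smooth. At $t=0$ it is $O(\varepsilon)$ and has a uniformly invertible derivative. So it has a zero $t=O(\varepsilon)$, and $\varphi_\varepsilon=\varphi\circ\Phi^{-1}\in\mathcal G^m$.

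This deformation changes $E^\varepsilon$ and the mass form by factors $1+O(\varepsilon)$. By (3.1) and (2.1), it changes the stiffness form by a factor $1+O(\varepsilon^{1/2})$. Proposition 6.1 follows. ∎

### 6.5. Proof of Theorem 2.2

Proposition 6.1, Lemmas 4.1 and 4.2, and a diagonal argument in $\delta\to0$, $n\to\infty$ give (2.3). As $\Psi$ is continuous, this proves the Γ-limsup inequality.

By Lemma 4.2, the spectral cost is uniformly bounded below. A bound on $J^\varepsilon$ therefore bounds $E^\varepsilon$, and Lemma 4.1 gives compactness. The same two lemmas and (A3) give the Γ-liminf inequality.

Finally, $J^0\not\equiv+\infty$. Take as void a finite union of disjoint closed balls in $\Omega$ with the prescribed volume, and divide the rest among the materials by hyperplanes. Then $\lambda_1^0>0$ by Korn's inequality. Convergence of minima and minimizers follows. ∎

## 7. The sharp-interface limit of the optimality system

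We prove Theorem 2.4. Write $\lambda_n^\varepsilon=\lambda_n^\varepsilon(\varphi_\varepsilon)$ and $\lambda_n^0=\lambda_n^0(\chi)$, and let $a^\varepsilon,b^\varepsilon$ be the forms of $\varphi_\varepsilon$.

### 7.1. The limit of the state equation

Both summands of $J^\varepsilon(\varphi_\varepsilon)$ satisfy a liminf inequality, and their sum converges to $J^0(\chi)<\infty$. Hence each summand converges. By Lemma 4.2, every limit point of $(\lambda_{n_r}^\varepsilon)_r$ is componentwise at most $(\lambda^0_{n_r})_r$, and it has the same value of $\Psi$. Since all $\partial_r\Psi$ are negative at the latter point, the two points agree.

Fix $r$ and put $\lambda=\lambda^0_{n_r}$. Let $n\ge n_r$ be maximal such that the indices $n_r,n_r+1,\dots,n$ are all selected and $\lambda_n^0=\lambda$. By (2.4), or by maximality if $n+1$ is selected,
$$\lambda<\liminf\lambda^\varepsilon_{n+1}\le\lambda^0_{n+1}.\tag{7.1}$$
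Thus $\lambda_1^0,\dots,\lambda_n^0$ are isolated eigenvalues of finite multiplicity. This proves (a).

Let $w_1,\dots,w_n$ be corresponding orthonormal eigenfunctions. A fixed element of $V$ converges to itself in energy. By density and a diagonal argument, there are $u_j^\varepsilon\in V$ converging to $w_j$ in energy.

Let $w^\varepsilon$ be any normalized eigenfunction for $\lambda^\varepsilon_{n_r}$. By (7.1), it lies in the span $S_\varepsilon$ of the first $n$ eigenfunctions of $\varphi_\varepsilon$. Choose a normalized $u^\varepsilon\in\operatorname{span}\{u_1^\varepsilon,\dots,u^\varepsilon_n\}$ that is $b^\varepsilon$-orthogonal to the $(n-1)$-dimensional orthogonal complement of $w^\varepsilon$ in $S_\varepsilon$. After a change of sign,
$$u^\varepsilon=t_\varepsilon w^\varepsilon+v^\varepsilon,\qquad t_\varepsilon\ge0,\qquad v^\varepsilon\perp S_\varepsilon.$$
Then
$$\lambda+o(1)\ge a^\varepsilon(u^\varepsilon)=t_\varepsilon^2\lambda^\varepsilon_{n_r}+a^\varepsilon(v^\varepsilon)\ge t_\varepsilon^2\lambda^\varepsilon_{n_r}+(1-t_\varepsilon^2)\lambda^\varepsilon_{n+1}.$$
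By (7.1), $t_\varepsilon\to1$, and so $a^\varepsilon(v^\varepsilon)+b^\varepsilon(v^\varepsilon)\to0$.

Along a subsequence, $u^\varepsilon$ converges in energy to a normalized $w\in\operatorname{span}\{w_1,\dots,w_n\}$, and hence so does $w^\varepsilon$. Its energy is $\lambda$, the largest eigenvalue in this span. Therefore $w$ is an eigenfunction for $\lambda$. This proves (b).

### 7.2. The limit of the first-order condition

For small $\varepsilon$, Lemma 3.1 and Proposition 3.2 give weighted eigensystems and multipliers $\vartheta_\varepsilon$. By (2.4), each system has at most $n_l$ members, and by (2.2) the weights are bounded. Using (a) and (b), pass to a subsequence along which the number of members is constant, all weights and eigenvalues converge, and all eigenfunctions converge in energy. Orthonormality and (2.2) persist in the limit.

For one member $(\Lambda^\varepsilon,w^\varepsilon)\to(\Lambda,w)$, we claim that
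$$\mathcal S^\varepsilon(\Lambda^\varepsilon,w^\varepsilon;X)\to\mathcal S^0(\Lambda,w;X).\tag{7.2}$$
Put
$$f_\varepsilon=|\mathbb C_\varepsilon(\varphi_\varepsilon)^{1/2}\mathcal Ew^\varepsilon|+\rho_\varepsilon(\varphi_\varepsilon)^{1/2}|w^\varepsilon|,\qquad g_\varepsilon=\bar\alpha_\varepsilon(\varphi_\varepsilon)^{1/2}|w^\varepsilon|.$$
The integrand of $\mathcal S^\varepsilon$ is bounded by $C(f_\varepsilon^2+f_\varepsilon g_\varepsilon)$. The functions $f_\varepsilon$ converge in $L^2$, with limit zero in the void. The functions $g_\varepsilon$ are bounded in $L^2$, by $\alpha_M\le C\beta_M$ and (2.1). So the integrands are equi-integrable and tend to zero in $L^1(\Omega\setminus M)$. On $M$ the limit coefficients are positive, so $w^\varepsilon\to w$ and $\mathcal Ew^\varepsilon\to\mathcal Ew$ in measure there. Vitali's theorem gives (7.2).

By (7.2) and Lemma 4.1, the left-hand side of $(GE^\varepsilon)$ converges to that of $(GE^0)$ for every $X$. Taking $X=X_a$ and using (3.2) shows that $\vartheta_\varepsilon$ converges. Passing to the limit for arbitrary $X$ proves (c). ∎

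## 8. Relating the limit system to the formal asymptotics

### 8.1. The multipliers

For a given weighted eigensystem, $(GI^\varepsilon)$ determines $\vartheta$. Indeed, the directions $\pm\varphi^i\varphi^j(\mathbf e_i-\mathbf e_j)$ determine $\vartheta^i-\vartheta^j$ whenever $\varphi^i\varphi^j\not\equiv0$. These pairs connect all phases. Otherwise a sum of components of $\varphi$ would be a nonconstant characteristic function in $H^1(\Omega)$.

For simple eigenvalues and $W^{1,4}$ eigenfunctions, [11, Section 3.3] constructs a multiplier $\vartheta^\varepsilon$ for the volume constraint. Testing the pointwise equation obtained there gives $(GI^\varepsilon)$ with multiplier $\vartheta^\varepsilon/\varepsilon$. So $\vartheta^\varepsilon=\varepsilon\vartheta_\varepsilon$ whenever that construction applies. Theorem 2.4 thus proves the predicted behaviour $\vartheta^\varepsilon=\varepsilon\vartheta+o(\varepsilon)$ along subsequences.

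### 8.2. The interface conditions

Let $\chi$ satisfy $(GE^0)$. Suppose that, in some ball, it consists of two phases separated by a smooth hypersurface $\Gamma_{ij}$. By Korn's inequality, each eigenfunction $w$ is locally $H^1$ on the material part, up to the interface. By elliptic regularity it is smooth up to the interface from each material side. Thus $(SE^0)$ gives
$$-\operatorname{div}(\mathbb C^i\mathcal Ew)=\lambda\rho^iw\ \text{ in }\Omega_i,\qquad[w]_i^j=[\mathsf T\nu]_i^j=0\ \text{ on }\Gamma_{ij},\qquad\mathsf T\nu=0\ \text{ on }\Gamma_{iN},$$
for $i,j<N$.

For $X$ supported in the ball, test the state equation with $\nabla X^Tw$. This removes the second derivatives of $X$ from $\mathcal S^0$ and leaves
$$\mathcal S^0(\lambda,w;X)=\int_M\mathsf P:\nabla X,\qquad\mathsf P=(\mathsf T:\mathcal Ew-\lambda\rho|w|^2)I-2\nabla w^T\mathsf T.$$
The state equation implies $\operatorname{div}\mathsf P=0$ in each phase. Hence $\mathcal S^0=-\int_{\Gamma_{ij}}[\mathsf P\nu]_i^j\cdot X$, with $\mathsf P=0$ in the void. With $\kappa_{ij}=-\operatorname{div}_{\Gamma_{ij}}\nu$, the normal component of $(GE^0)$ reads
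$$\gamma\sigma_{ij}\kappa_{ij}+\vartheta^i-\vartheta^j=\sum_hc_h\Big([\mathsf T_h:\mathcal Ew_h]_i^j-2[\mathsf T_h\nu\cdot\nabla w_h\nu]_i^j-\Lambda_h[\rho|w_h|^2]_i^j\Big).$$
On a material–void interface this becomes
$$\gamma\sigma_{iN}\kappa_{iN}+\vartheta^i-\vartheta^N=-\sum_hc_h\big(\mathbb C^i\mathcal Ew_h:\mathcal Ew_h-\Lambda_h\rho^i|w_h|^2\big).$$
For simple eigenvalues, $c_r=-\partial_r\Psi$. These are then the conditions of [11, Section 7.2], where the multiplier is written as $\gamma\vartheta_1$.

Finally, suppose that three smooth interfaces meet at positive angles along a smooth junction, and that the eigenfunctions are $C^1$ up to the junction in each material. Then $\mathsf P$ is bounded and contributes no term on the junction. The boundary terms of $\delta E^0$ give $\sigma_{ij}\nu_{ij}+\sigma_{jh}\nu_{jh}+\sigma_{hi}\nu_{hi}=0$, the angle condition of [11].
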